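\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\pr{\mathbb{P}}\def\Id{\mathbb{I}}
\def\cS{\mathcal{S}}\def\cD{\mathcal{D}}\def\cI{\mathcal{I}}\def\cK{\mathcal{K}}
\def\cG{\mathcal{G}}\def\cN{\mathcal{N}}\def\cV{\mathcal{V}}\def\sE{\mathscr{E}}
\def\fX{\mathfrak{X}}
\def\norm#1{\lVert#1\rVert}
\def\bn#1{\lVert#1\rVert_{2,1}}
\def\ip#1{\langle#1\rangle}

\title{How Much Can Correlation Help Best Subset Selection?\\
A Logarithmic Limit and Designs That Nearly Attain It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best subset selection (BSS) in the linear model with Gaussian noise and known sparsity $2\le s\le p/2$. \citet{roy} observed that correlation among spurious features can make selection easier than under an orthogonal design. With one active feature, their example gains a factor of order $1/\kappa$, where $\kappa$ is the smallest eigenvalue. We show that for $s\ge2$ the best possible gain is only logarithmic in $1/\kappa$. Put $L=\log(e/\kappa)$ and $\psi=\log s+(\log p)/L$. On every normalized design whose $2s$-sparse eigenvalues are at least $\kappa$, recovery of all signals of strength $\beta_{\min}$ requires $n\beta_{\min}^2/\sigma^2\gtrsim\psi$. Conversely, with $\Lambda=\min\{\log s,e^{O(\sqrt{\log L})}\}$, for $\kappa\le1/16$ and $n\gtrsim s\Lambda\psi$ we construct such a design on which $n\beta_{\min}^2/\sigma^2\gtrsim\Lambda\psi$ suffices. So when also $L\log s\le\log p$, the largest gain is $L^{1+o(1)}$ as $L\to\infty$, uniformly in $s$, and is of exact order $L$ for bounded $s$. If $s\gtrsim\log p$ and $1\ll L\le\log p$, the design can be chosen so that the complexity-based margin condition of Roy et al.\ detects no gain at all.
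\end{abstract}

\section{Introduction}

Exact variable selection is a basic problem of high-dimensional regression. Consider the model
\begin{equation}\label{model}
y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathsf N(0,\sigma^2\Id_n),
\end{equation}
where $X\in\R^{n\times p}$ is fixed and $\beta$ has support $\cS$ of known size $s$. Best subset selection (BSS) estimates $\cS$ by the $s$ columns with the smallest residual sum of squares. Under an orthogonal design, it needs $\beta_{\min}^2\asymp\sigma^2(\log p)/n$, where $\beta_{\min}=\min_{j\in\cS}|\beta_j|$.

Most work on correlated designs asks how much harder the problem can become. \citet{wainwright} gave information-theoretic bounds for Gaussian designs, and \citet{gao} proved that BSS is minimax optimal over natural classes of covariances. For fixed designs, \citet{guo} showed that an identifiability margin of order $\sigma^2(\log p)/n$ suffices, however strongly the spurious features are correlated with each other. They also gave a converse under a packing assumption.

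\citet{roy} found that correlation can help. In their sufficient condition, $\log p$ is multiplied by the larger of two squared complexities, those of the residualized signals and of the spurious projections. Take $s=1$, and let the spurious features be independent of the active one, with common correlation $r$. The larger squared complexity is then about $1-r^2$. For fixed $r$ and large $n,p$, the required squared signal therefore drops by a factor of order $1/\kappa$, where $\kappa=1-r$ is the smallest eigenvalue. Their simulations suggest a benefit for $s>1$ too, although they point out that two-dimensional spurious subspaces can stay far apart under equicorrelation. More recently, \citet{zhang} approached correlated designs through descriptive complexity. Favorable designs for the Lasso are studied by \citet{stallrich}.

In this paper, we ask how far the observation of Roy et al.\ can be pushed. For a given sparsity and a given lower bound on the sparse eigenvalues, how weak a signal can BSS recover on the best design? To our knowledge, the earlier results neither limit the gain in these terms nor exhibit an unbounded gain for $s\ge 2$.

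Section~\ref{sec:bss} sets up the problem. Section~\ref{sec:width} introduces the width of the spurious projections and constructs matrices of small width. Section~\ref{sec:main} gives the sufficient condition, an example concerning the two complexities, and the necessary condition. All proofs are in the supplementary sections.

\paragraph{Notation.}
We write $[p]=\{1,\dots,p\}$, $\norm\cdot$ for the Euclidean norm, and $g$ for a standard Gaussian vector of the appropriate dimension. The columns of $A$ are $A_j$, and $(A;A')$ is $A$ stacked on $A'$. A vector is $k$-sparse if it has at most $k$ nonzero entries. For $v\in(\R^d)^M$, sparsity counts the nonzero blocks $v_j\in\R^d$. We set $\bn v=\sum_j\norm{v_j}$, and $e_k(v)$ is the distance in this norm from $v$ to the $k$-sparse vectors. The letters $c,C$ denote positive universal constants that may change between uses, and $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout, $2\le s\le p/2$, $0<\kappa\le1$, and
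\[
L=\log(e/\kappa),\qquad \psi=\log s+\frac{\log p}{L},\qquad
\Lambda=\min\big\{\log s,\ \exp(C_0\sqrt{\log L})\big\},
\]
where $C_0\ge1$ is a fixed universal constant.

\paragraph{Brief summary of main contributions.}
Consider normalized designs whose $2s$-sparse eigenvalues are at least $\kappa$.
\begin{enumerate}
\item \emph{A favorable design for every sparsity.} If $\kappa\le1/16$ and $n\gtrsim s\Lambda\psi$, there is a design on which BSS succeeds once $n\beta_{\min}^2/\sigma^2\gtrsim\Lambda\psi$ (Theorem~\ref{thm:suff}). The main work is to obtain a factor $\Lambda=L^{o(1)}$ that stays bounded as $s$ grows.
\item \emph{The two complexities can miss the whole gain.} If also $C\le L\le\log p$ and $s\ge C\log p$, this design can have a complexity of constant order (Theorem~\ref{thm:gap}). For example, the condition of Roy et al.\ may demand $\log p$ where $(\log\log p)^2$ suffices.
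\item \emph{No design does much better.} On every design, BSS fails with probability at least $1/4$ if $\max_jn\beta_j^2/\sigma^2\le c\psi$ (Theorem~\ref{thm:nec}). For the equicorrelated Gaussian block design with $n-s\gtrsim\log p$, the gain is at most a constant as soon as $s\ge2$ (Corollary~\ref{cor:block}).
\end{enumerate}

\section{Best subset selection}\label{sec:bss}

We take $\cS=[s]$ without loss of generality. For $\cD\subseteq[p]$, let $P_\cD$ be the orthogonal projection onto the span of $\{X_j\}_{j\in\cD}$, and let $R_\cD=\norm{(\Id_n-P_\cD)y}^2$. We say that BSS \emph{recovers} $\cS$ if $R_\cS<R_\cD$ for all other sets $\cD$ of size $s$. The identifiability margin of \citet{guo} is
\[
\tau_*(s)=\min_{|\cD|=s,\ \cD\ne\cS}\frac{\norm{(\Id_n-P_\cD)X\beta}^2}{n\,|\cS\setminus\cD|}.
\]
Let $\fX(\kappa)$ be the class of $X\in\R^{n\times p}$ such that
\[
\norm{X_j}^2=n\ \text{ for all }j,\qquad \norm{Xv}^2\ge\kappa n\norm v^2\ \text{ for all $2s$-sparse }v .
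\]
This is the lower half of the sparse Riesz condition in Proposition~1 of \citet{roy}. The \emph{recovery threshold} $\rho(X)$ is the infimum of all $t>0$ such that BSS recovers $\cS$ with probability at least $0.9$ for every $\beta$ with support $\cS$ and $n\beta_{\min}^2/\sigma^2\ge t$. An orthogonal design has $\rho(X)\asymp\log p$, so we call $(\log p)/\rho(X)$ the \emph{gain} of $X$.

\section{Complexity and width}\label{sec:width}

\subsection{Complexity of spurious projections}

For $\cI\subsetneq\cS$, let $\cG_\cI=\{P_\cD-P_\cI:|\cD|=s,\ \cD\cap\cS=\cI\}$. \citet{roy} define
\[
\sE_{\cG_\cI}=\frac{1}{\sqrt{\log|\cG_\cI|}}\int_0^\infty\sqrt{\log\cN(\cG_\cI,\norm\cdot_{\rm op},t)}\,dt,
\]
where $\cN$ is the covering number. The sufficient condition in their Theorem~1 requires, among other things, that
\begin{equation}\label{rtz}
n\tau_*(s)/\sigma^2\ \gtrsim\ \max_{\cI\subsetneq\cS}\sE_{\cG_\cI}^2\,\log p .
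\end{equation}

\subsection{Width of spurious projections}

We work with a Gaussian width instead. For a matrix $A$, let $\cV_k(A)=\{Av:v\text{ is $k$-sparse}\}$ and
\[
\omega_k(A)=\E\sup\{\ip{x,g}:x\in\cV_k(A),\ \norm x\le1\}.
\]
This is the expected length of the longest projection of $g$ onto a span of $k$ columns.

\begin{definition}
A \emph{$(\kappa,T)$-dictionary} is a matrix $A$ with $p$ columns of norm at most one, and any number of rows, such that $\norm{Av}^2\ge\kappa\norm v^2$ for all $2s$-sparse $v$ and $\omega_k(A)^2\le kT$ for all $k\le2s$.
\end{definition}

For instance, $\Id_p$ is a $(1,2\log(2p))$-dictionary. Every dictionary gives a design.

\begin{lemma}\label{lem:reduce}
Let $A$ be a $(16\kappa,T)$-dictionary with $T\ge\log s$, and let $n\ge CsT$. There is a matrix $\Phi$ with $n-s$ rows such that
\begin{equation}\label{iso}
\tfrac12\norm x\le\norm{\Phi x}\le2\norm x\qquad\text{for all }x\in\cV_{2s}(A).
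\end{equation}
Let $X_j$ be $\sqrt n$ times the $j$th coordinate vector for $j\le s$, and let $X_j=\sqrt n\,(0;\Phi A_j/\norm{\Phi A_j})$ for $j>s$. Then $X\in\fX(\kappa)$ and $\tau_*(s)=\beta_{\min}^2$. For $\alpha\in(0,1)$, BSS recovers $\cS$ with probability at least $1-\alpha$ whenever $n\beta_{\min}^2/\sigma^2\ge C\{T+\log(1/\alpha)\}$.
\end{lemma}

\subsection{Correlation and width}

Clustering the columns makes $\omega_1$ small. It need not make $\omega_2$ small, because a projection rescales the small difference between two columns to unit length. We must therefore control every cancellation among up to $2s$ columns. Our first construction spends one scale on each dyadic range of $k$.

\begin{lemma}\label{lem:nested}
Let $J\ge1$ be an integer, $\lambda\ge2(J+2)$, and $d=\lceil4+4\log(12p)/\lambda\rceil$. There is a matrix $F$, with fewer than $2^{J+1}d$ rows and with $p$ columns of norm at most one, such that $\norm{Fv}\ge e^{-(J+2)\lambda}\norm v_1$ for all $2^J$-sparse $v$, and $\omega_k(F)^2\le Ckd$ for all $k$.
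\end{lemma}

This loses a factor $\log s$, the number of scales. To avoid that loss, we use a linear map that greatly reduces the number of blocks while keeping sparse vectors nearly sparse.

\begin{lemma}\label{lem:compress}
Let $m\ge10$, $d\ge2$, $M\ge4$, $K\ge1$ and $M'\ge17mKM^{8/m}$ be integers, and let $0<\delta\le\min\{e^{-m},M^{-1/d}\}$. There is a linear map $H:(\R^d)^M\to(\R^d)^{M'}$ such that
\begin{itemize}
\item[(a)] $\bn{Hv}\le\bn v$ for all $v$;
\item[(b)] $\bn{Hv}\ge\delta^{3m}\bn v$ for all $K$-sparse $v$;
\item[(c)] $e_{26k}(Hv)\le\delta\bn{Hv}$ for all $k\le K$ and all $k$-sparse $v$.
\end{itemize}
\end{lemma}

The map hashes each block $m$ times, with geometrically decreasing weights and an independent rotation each time. Part (b) is the expander argument of \citet{berinde}. The new point is (c): the rotations allow only $O(k)$ cancellations in total, so only $O(k)$ of the $mk$ occupied output blocks matter. Composing about $\sqrt{\log L}$ such maps, somewhat as in a concatenated code, gives the following result.

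\begin{proposition}\label{prop:dict}
There is a universal $L_0$ such that an $(e^{-L/2},C\Lambda\psi)$-dictionary exists whenever $L\ge L_0$.
\end{proposition}

\section{Theoretical properties of BSS}\label{sec:main}

\subsection{Model selection consistency on a favorable design}

\begin{theorem}[Sufficiency]\label{thm:suff}
Let $\kappa\le1/16$ and $n\ge Cs\Lambda\psi$. There is $X\in\fX(\kappa)$, whose active columns are orthogonal to all other columns, with the following property. For every $\alpha\in(0,1)$ and every $\beta$ with support $\cS$, BSS recovers $\cS$ with probability at least $1-\alpha$ whenever
\[
\tau_*(s)=\beta_{\min}^2\ \ge\ C\sigma^2\,\frac{\Lambda\psi+\log(1/\alpha)}{n}.
\]
In particular, $\rho(X)\le C\Lambda\psi$.
\end{theorem}

For fixed $\kappa$, the factor $\Lambda$ is bounded uniformly in $s$. Hence any prescribed gain can be achieved, with a single value of $\kappa$, for all large $p$ and all $s$ up to a small power of $p$.

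\subsection{Illustrative example: large complexity and small threshold}

\begin{theorem}\label{thm:gap}
Suppose in addition that $C\le L\le\log p$ and $s\ge C\log p$. Then the design in Theorem~\ref{thm:suff} can be chosen so that $\max_{\cI\subsetneq\cS}\sE_{\cG_\cI}\ge1/128$.
\end{theorem}

On this design, condition \eqref{rtz} demands $n\beta_{\min}^2/\sigma^2\gtrsim\log p$, as under orthogonality. If $L\log s\le\log p$, this is too large by a factor of order at least $L/\Lambda=L^{1-o(1)}$. For another instance, take $\kappa=p^{-1/2}$ and $s=\lceil C\log p\rceil$. Then the true threshold is $O((\log\log p)^2)$.

\subsection{Necessary condition}

The necessary conditions of \citet{guo} and \citet{roy} replace one active feature at a time. Replacing two gives an obstruction that does not weaken when the spurious features are shrunk towards a common point.

\begin{proposition}\label{prop:two}
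Let $X$ be any design, let $\cI\subset\cS$ have size $s-2$, and suppose that the vectors $z_j=(\Id_n-P_\cI)X_j$, $j\notin\cS$, are distinct. Let $\Delta$ be the ratio of their largest to their smallest pairwise distance. There is a universal $c_1>0$ such that BSS recovers $\cS$ with probability at most $1/20$ whenever
\begin{equation}\label{two}
\frac{\norm{(\Id_n-P_\cI)X\beta}}{\sigma}\le c_1\sqrt{\frac{\log(p-s)}{\log(e\Delta)}}-6 .
\end{equation}
\end{proposition}

\begin{theorem}[Necessity]\label{thm:nec}
Let $X\in\fX(\kappa)$. If $\beta$ has support $\cS$ and $\max_jn\beta_j^2/\sigma^2\le c\psi$, then BSS recovers $\cS$ with probability at most $3/4$. In particular, $\rho(X)\ge c\psi$.
\end{theorem}

Theorems~\ref{thm:suff} and~\ref{thm:nec} together locate the best threshold.

\begin{corollary}\label{cor:gain}
If $\kappa\le1/16$ and $n\ge Cs\Lambda\psi$, then
\[
c\Big(\log s+\frac{\log p}{\log(e/\kappa)}\Big)\le\inf_{X\in\fX(\kappa)}\rho(X)\le C\Lambda\Big(\log s+\frac{\log p}{\log(e/\kappa)}\Big).
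\]
If also $L\log s\le\log p$, the largest gain lies between $cL/\Lambda$ and $CL$.
\end{corollary}

Theorem~\ref{thm:nec} also shows that the example in Theorem~\ref{thm:gap} is nearly extremal. On any design in $\fX(\kappa)$ with $\tau_*(s)\asymp\beta_{\min}^2$, even the unrefined condition $n\tau_*(s)/\sigma^2\gtrsim\log p$ is loose by at most a factor $O(L)$.

Finally, we return to the independent block design of Roy et al. Its pairwise distances are small but comparable, so Proposition~\ref{prop:two} applies with $\Delta\le2$.

\begin{corollary}\label{cor:block}
Let the rows of $X$ be i.i.d.\ centered Gaussian vectors with unit variances, independent of $\varepsilon$. Suppose that the spurious features are independent of the active ones and have common correlation $r\in[0,1)$. Let $p\ge C$ and $n\ge s+C\log p$. If two active coefficients satisfy $n\beta_j^2/\sigma^2\le c\log p$, then BSS recovers $\cS$ with probability at most $1/10$. The constants do not depend on $r$.
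\end{corollary}

For $s\ge2$, equicorrelation can thus improve constants, but not the order $\log p$.

\section{Conclusion}

With two or more active features, correlation can reduce the squared signal that BSS needs by at most a factor of order $\log(e/\kappa)$. In the range of Corollary~\ref{cor:gain}, our designs attain the lower bound up to the factor $\Lambda$, and the two complexities need not detect this improvement. The bounds match up to constants when $s$ or $L$ is bounded. We have not determined whether some unbounded factor in place of $\Lambda$ is necessary when both grow. Our designs are obtained by the probabilistic method, and explicit ones would also be of interest.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary sections}

\section{Proofs of main results}

By rescaling, we take $\sigma=1$. The standard facts (F1)--(F6) and Lemma~\ref{lem:ball} are stated in Section~\ref{sec:tech}.

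\subsection{Proof of Lemma \ref{lem:reduce}}

Let $Z$ be a standard Gaussian matrix with $n-s$ rows. Apply (F4) to the unit vectors of $\cV_{2s}(A)$. The expected value of $\sup_x|\norm{Zx}-\sqrt{n-s}|$ is at most $C\sqrt{sT}\le\frac12\sqrt{n-s}$. Hence some realization of $\Phi=Z/\sqrt{n-s}$ satisfies \eqref{iso}.

Since $\norm{\Phi A_j}\le2$, a $2s$-sparse $v$ supported on the spurious columns has
\[
\norm{Xv}^2/n\ge\tfrac14\cdot16\kappa\cdot\tfrac14\norm v^2=\kappa\norm v^2 .
\]
Each active column is orthogonal to all other columns, so $X\in\fX(\kappa)$ and $\tau_*(s)=\beta_{\min}^2$.

Let $k\le s$. By \eqref{iso}, the map $\Phi$ is $2$-Lipschitz on $\cV_k(A)$, and every point of $\Phi\cV_k(A)$ of norm at most $1$ has a preimage there of norm at most $2$. By (F2), $\omega_k(\Phi A)\le4\sqrt{kT}$. Put $u=\sqrt{2\log(3s/\alpha)}$. By (F1), with probability at least $1-3se^{-u^2/2}=1-\alpha$,
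\[
\max_{j\le s}|\varepsilon_j|\le u,\qquad \norm{P_\cK\varepsilon}\le\sqrt{|\cK|}\,(4\sqrt T+u)\quad\text{for all }\cK\subseteq[p]\setminus\cS,\ |\cK|\le s .
\]
For $\cD\neq\cS$ of size $s$, orthogonality gives
\[
R_\cD-R_\cS=\sum_{j\in\cS\setminus\cD}(\sqrt n\beta_j+\varepsilon_j)^2-\norm{P_{\cD\setminus\cS}\,\varepsilon}^2 .
\]
On the above event this is positive if $\sqrt n\beta_{\min}>4\sqrt T+2u$. Since $T\ge\log s$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:nested}}

Put $\delta=e^{-\lambda}$. For $0\le i\le J$ and $k=2^i$, let $U_i$ have $p$ independent columns, uniform on the unit sphere of $\R^{kd}$. Always $\norm{U_iv}\le\norm v_1$.

By (F6), the $k$-sparse vectors with $\norm v_1=1$ have a $\delta$-net in $\ell_1$, consisting of such vectors, of size at most $(3p/\delta)^k$. A net point $w$ has an entry of modulus at least $1/k$. Condition on all the other columns. Lemma~\ref{lem:ball} and the inequality $4k\le\delta^{-1/2}$ give
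\[
\pr(\norm{U_iw}\le2\delta)\le(4k\delta)^{kd-1}\le\delta^{kd/4}.
\]
By the choice of $d$, we have $(3p\,\delta^{d/4-1})^k\le4^{-k}$. So we can fix $U_i$ such that $\norm{U_iv}\ge\delta\norm v_1$ for all $2^i$-sparse $v$.

Let $F=(\delta U_0;\delta^2U_1;\dots;\delta^{J+1}U_J)$. Its columns have norm at most one, and $\norm{Fv}\ge\delta^{i+2}\norm v_1$ for $2^i$-sparse $v$. It remains to bound the widths. Let $k\le2^J$ and $i=\lceil\log_2k\rceil$. For $k$-sparse $v$, the part $\delta^{l+1}U_lv$ of $Fv$ has norm at most $\min\{1,\delta^{l-i-1}\}\norm{Fv}$. Hence
\[
\omega_k(F)\le\sum_{l=0}^J\min\{1,\delta^{l-i-1}\}\sqrt{2^ld}\le C\sqrt{kd}.
\]
For $k>2^J$, $\omega_k(F)^2$ is at most the number of rows, which is less than $2kd$. \qed

\subsection{Proof of Lemma \ref{lem:compress}}

Put $q=\lceil16KM^{8/m}\rceil$ and $\theta=\delta^3$. We will choose maps $h_l:[M]\to[q]$ and orthogonal $d\times d$ matrices $O_{l,j}$, for $l\in[m]$ and $j\in[M]$. A \emph{cell} at level $l$ is a pair $B=(l,a)$ with $a\in[q]$. We write $j\in B$ if $h_l(j)=a$. Define
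\[
S_B(v)=\sum_{j\in B}O_{l,j}v_j,\qquad (Hv)_B=\theta^lS_B(v).
\]
There are $mq\le M'$ cells, and the remaining output blocks are set to zero. Part (a) holds because $\sum_{l\ge1}\theta^l\le1$.

\paragraph{Choice of the hash functions.}
Choose all values $h_l(j)$ independently and uniformly. Fix a set of $k\le K$ indices and reveal its $mk$ values one at a time. Given the past, each value repeats an earlier value of the same level with probability at most $K/q$. So more than $mk/4$ repeats occur with probability at most $2^{mk}(K/q)^{mk/4}\le M^{-2k}$. Since $\sum_{k\ge1}M^{-k}<1$, we can fix the $h_l$ so that every set of $k\le K$ indices meets at least $3mk/4$ cells.

\paragraph{Proof of (b).}
Order the support of $v$ by decreasing block norm. Let $c_j$ be the number of levels at which $j$ shares its cell with an earlier index. By expansion, the first $t$ of the $c_j$ sum to at most $mt/4$, for every $t$. Summation by parts gives $\sum_jc_j\norm{v_j}\le\frac m4\bn v$. In each cell, bound $\norm{S_B(v)}$ from below by the norm of its first term minus the norms of the others. This gives
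\[
\sum_B\norm{S_B(v)}\ge\sum_j(m-2c_j)\norm{v_j}\ge\frac m2\bn v .
\]
Hence $\bn{Hv}\ge\theta^m\bn v$, whatever the matrices $O_{l,j}$ are.

\paragraph{Choice of the rotations.}
We first take a set $\cN_0\subset\R^d\setminus\{0\}$ such that every $x$ with $\theta^{m+1}/M\le\norm x\le1$ is within $\delta\norm x$ of a point of $\cN_0$. Put $t=d\log(1/\delta)\ge20$. Then $\log M\le t$ and $3(m+1)\log(1/\delta)\le t^2$. So this range of norms is covered by at most $1+(t+t^2)/\log2\le e^t=\delta^{-d}$ dyadic shells. By (F6), each shell needs at most $(1+4/\delta)^d\le\delta^{-2d}$ points. Thus we may assume $|\cN_0|\le\delta^{-3d}$.

Choose the $O_{l,j}$ independently from Haar measure. Fix $w\in(\R^d)^M$ with exactly $k\ge1$ nonzero blocks, all in $\cN_0$. There are at most $(M|\cN_0|)^k\le\delta^{-4dk}$ such vectors. Call a cell $B$ \emph{small} for $w$ if it meets the support of $w$ and
\[
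\norm{S_B(w)}\le4m\delta\max_{j\in B}\norm{w_j}.
\]
Condition on all rotations except the one applied to the largest block in $B$. Lemma~\ref{lem:ball} and the inequality $8m\le\delta^{-1/2}$ show that $B$ is small with probability at most $(8m\delta)^{d-1}\le\delta^{d/4}$. Different cells use different rotations, and at most $mk$ cells meet the support. So at least $24k$ cells are small with probability at most $2^{mk}\delta^{6dk}\le\delta^{5dk}$. Since $\sum_{k\ge1}\delta^{dk}<1$, we can fix the rotations so that, for every $k$, every such $w$ has fewer than $24k$ small cells.

\paragraph{Proof of (c).}
Let $v$ be $k$-sparse with $\bn v=1$. Let $D=\{j:\norm{v_j}\ge\theta^{m+1}/M\}$, and let $v'$ be the restriction of $v$ to $D$. By (a) and (b),
\begin{equation}\label{trunc}
\bn{H(v-v')}\le\theta^{m+1}\le\theta\bn{Hv}.
\end{equation}
Classify the cells that meet $D$ as follows. A cell $B$ is \emph{heavy} if it contains more than $m$ indices of $D$. It is \emph{cancelled} if it is not heavy and $\norm{S_B(v')}\le\delta\sum_{j\in B\cap D}\norm{v_j}$. Otherwise it is \emph{clean}.

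There are at most $mk$ incidences between $D$ and the cells, so at most $k$ cells are heavy. To count the cancelled cells, let $w$ have support $D$, with $w_j\in\cN_0$ and $\norm{w_j-v_j}\le\delta\norm{v_j}$ for $j\in D$. A cancelled cell satisfies
\[
\norm{S_B(w)}\le2\delta\sum_{j\in B\cap D}\norm{v_j}\le4m\delta\max_{j\in B}\norm{w_j},
\]
so it is small for $w$. Hence fewer than $24k$ cells are cancelled.

Let $D'$ be the set of $j\in D$ that lie in some clean cell, and let $l(j)$ be the first level at which this happens. By the definition of a clean cell,
\begin{equation}\label{clean}
\bn{Hv'}\ge\delta\sum_{j\in D'}\theta^{l(j)}\norm{v_j}.
\end{equation}
Let $\mathscr B$ consist of the heavy cells, the cancelled cells, and the first clean cell of each $j\in D'$. Then $|\mathscr B|\le26k$. If a cell outside $\mathscr B$ at level $l$ contains some $j\in D$, then it is clean, so $j\in D'$ and $l>l(j)$. With \eqref{clean}, this gives
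\[
\sum_{B\notin\mathscr B}\norm{(Hv')_B}\le\sum_{j\in D'}\sum_{l>l(j)}\theta^l\norm{v_j}\le2\theta\sum_{j\in D'}\theta^{l(j)}\norm{v_j}\le2\delta^2\bn{Hv'} .
\]
By \eqref{trunc}, we conclude that $e_{26k}(Hv)\le(4\delta^2+\theta)\bn{Hv}\le\delta\bn{Hv}$. \qed

\subsection{Proof of Proposition \ref{prop:dict}}

\paragraph{Composing the maps.}
Fix integers $b,\nu\ge1$ and set
\begin{gather*}
m=16b,\qquad K=2s\cdot26^\nu,\qquad d=\lceil b^{-\nu}\log_2p+2\log_2(17mK)\rceil,\\
M_i=2^{db^i},\qquad \delta_i=\exp\{-(8m)^i\}.
\end{gather*}
For $1\le i\le\nu$, we have $17mKM_i^{8/m}=17mKM_{i-1}^{1/2}\le M_{i-1}$ and $\delta_i\le\min\{e^{-m},M_i^{-1/d}\}$. So Lemma~\ref{lem:compress} provides $H_i:(\R^d)^{M_i}\to(\R^d)^{M_{i-1}}$ with parameter $\delta_i$. Let $Y_0$ be the identity and $Y_i=Y_{i-1}H_i$. Each $Y_i$ is a contraction for $\bn\cdot$.

Put $\epsilon_i=6\sum_{l=1}^i\delta_l^{1/2}$, which is at most $1/2$. We claim that if $v$ is $k$-sparse and $26^ik\le K$, then
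\begin{equation}\label{ind}
\bn{Y_iv}\ge\delta_{i+1}^{1/2}\bn v,\qquad e_{26^ik}(Y_iv)\le\epsilon_i\bn{Y_iv}.
\end{equation}
This is clear for $i=0$. For $i\ge1$, write $H_iv=w+z$, where $w$ is $26k$-sparse and $\bn z\le\delta_i\bn{H_iv}$. The induction hypothesis gives $\bn{Y_{i-1}w}\ge\frac12\delta_i^{1/2}\bn{H_iv}$. Therefore
\[
\bn{Y_{i-1}z}\le\bn z\le\xi\bn{Y_{i-1}w},\qquad\text{where }\xi=2\delta_i^{1/2}\le\tfrac12 .
\]
It follows that
\[
\bn{Y_iv}\ge(1-\xi)\bn{Y_{i-1}w}\ge\tfrac14\delta_i^{3m+1/2}\bn v\ge\delta_i^{4m}\bn v=\delta_{i+1}^{1/2}\bn v
\]
and
\[
e_{26^ik}(Y_iv)\le(\epsilon_{i-1}+\xi)\bn{Y_{i-1}w}\le\frac{\epsilon_{i-1}+\xi}{1-\xi}\bn{Y_iv}\le(\epsilon_{i-1}+3\xi)\bn{Y_iv}.
\]
This proves \eqref{ind}.

\paragraph{The resulting dictionary.}
Since $M_\nu\ge p$, we can embed $\R^p$ in $(\R^d)^{M_\nu}$ by placing $v_j$ in the first coordinate of block $j$. Let $Y$ be the restriction of $Y_\nu$ to $\R^p$, and let $\gamma=\delta_{\nu+1}^{1/2}$. For $k$-sparse $v$ with $k\le2s$, \eqref{ind} and the Cauchy--Schwarz inequality give
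\[
\gamma\norm v_1\le\bn{Yv}\le2\sqrt{26^\nu k}\,\norm{Yv}.
\]
Define $A=2^{-1/2}(Y;\gamma^2\Id_p)$. Its columns have norm at most one, and
\[
\norm{Av}^2\ge\tfrac12\gamma^4\norm v^2\ge\exp\{-3(128b)^{\nu+1}\}\norm v^2 .
\]
Split $g$ into the blocks $g_1,\dots,g_{M_0}\in\R^d$ and a remainder $g'\in\R^p$. For $v$ as above,
\[
\ip{Av,g}\le2^{-1/2}\bn{Yv}\big(\max_a\norm{g_a}+\gamma\norm{g'}_\infty\big)\le2\sqrt{26^\nu k}\,\norm{Av}\big(\max_a\norm{g_a}+\gamma\norm{g'}_\infty\big).
\]
By (F1), $\E\max_a\norm{g_a}\le3\sqrt d$ and $\gamma\,\E\norm{g'}_\infty\le2\gamma\sqrt{db^\nu}\le\sqrt d$. Hence $\omega_k(A)^2\le64\cdot26^\nu kd$.

\paragraph{Choice of parameters.}
Take $\nu=\lceil\sqrt{\log L}\rceil$ and $b=\lfloor(L/6)^{1/(\nu+1)}/128\rfloor$. For $L\ge L_0$ with $L_0$ large, we have $b\ge1$ and
\[
3(128b)^{\nu+1}\le L/2,\qquad \log b\le\sqrt{\log L},\qquad b^\nu\ge256^{-\nu}(L/6)e^{-\sqrt{\log L}} .
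\]
So $A$ is an $(e^{-L/2},T)$-dictionary with $T\le C\exp(C_0\sqrt{\log L})\,\psi$ for a universal $C_0\geq 1$.

It remains to obtain $T\le C\psi\log s$. Let $J=\lceil\log_2(2s)\rceil$. If $L<8(J+2)^2$, then $\exp(C_0\sqrt{\log L})\le C\sqrt L\le C\log s$, and $A$ already suffices. Otherwise apply Lemma~\ref{lem:nested} with $\lambda=L/\{4(J+2)\}$. It gives an $(e^{-L/2},T)$-dictionary with $T\le C\{1+(\log s)(\log p)/L\}\le C\psi\log s$. \qed

\subsection{Proof of Theorem \ref{thm:suff}}

Enlarge $L_0$ so that $e^{-L/2}\ge16\kappa$ for $L\ge L_0$. In that range, use the dictionary of Proposition~\ref{prop:dict}. For $L<L_0$, use $\Id_p$, noting that $16\kappa\le1$ and $\log p\le C\Lambda\psi$. In both cases we have a $(16\kappa,C\Lambda\psi)$-dictionary, and Lemma~\ref{lem:reduce} applies. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

Here $L$, and hence $p$, exceeds a large constant. Let $A$ be the dictionary of Proposition~\ref{prop:dict}. Let $F$ and $d$ come from Lemma~\ref{lem:nested} with $\lambda=L/(20\log L)$ and $J=\lfloor\log_2\lambda\rfloor$. Since $\lambda\le\log p$, we have $d\asymp(\log p)/\lambda$, and $F$ has $N_0\le C\log p$ rows. Let $k_0$ be the least multiple of $4$ that is at least $\max\{4N_0,200\log p\}$. Then $k_0\asymp\log p$, and $k_0\le s$ by hypothesis. We will insert between $F$ and $A$ a Gaussian block that separates the spans of $k_0$ columns.

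\paragraph{The Gaussian block.}
Let $G\in\R^{2k_0\times p}$ have independent $\mathsf N(0,1/(4k_0))$ entries. Call a pair $\cK,\cK'$ of $k_0$-subsets of $[p]$ \emph{far} if $|\cK\setminus\cK'|\ge k_0/2$. For each far pair, fix a matrix $V$ with $k_0/4$ orthonormal columns, supported on $\cK\setminus\cK'$, such that $FV=0$. This is possible because $N_0\le k_0/4$.

Let $\Pi$ project onto the orthogonal complement of the span of $\{G_j\}_{j\in\cK'}$. Almost surely $\Pi$ has rank $k_0$, and it is independent of $GV$. So $4k_0\norm{\Pi GV}_{\rm F}^2$ is chi-squared with $k_0^2/4$ degrees of freedom. By (F5), outside an event of probability at most $p^{2k_0}e^{-k_0^2/64}+pe^{-0.3k_0}<1$, all columns of $G$ have norm at most one and $\norm{\Pi GV}_{\rm F}^2\ge k_0/32$ for all far pairs. Fix such a $G$.

Since $\norm{GV}_{\rm F}^2+\norm{AV}_{\rm F}^2\le2k_0$, for each far pair some column $v$ of $V$ satisfies
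\begin{equation}\label{far}
Fv=0,\qquad\norm{\Pi Gv}^2\ge\tfrac1{64}\big(\norm{Gv}^2+\norm{Av}^2\big)>0 .
\end{equation}

\paragraph{The threshold.}
Put $\eta=e^{-(J+3)\lambda}\ge e^{-L/8}$ and $W=3^{-1/2}(F;\eta G;\eta A)$. The columns of $W$ have norm at most one. For $2s$-sparse $v$, we have $\norm{Wv}^2\ge\frac13e^{-3L/4}\norm v^2\ge16\kappa\norm v^2$.

The first and last parts of $W$ contribute at most $\omega_k(F)$ and $\omega_k(A)$ to $\omega_k(W)$. The middle part always contributes at most $\sqrt{2k_0}$, which is at most $C\sqrt{kd}$ if $k>2^J\ge\lambda/2$. If $k\le2^J$, then $k$-sparse vectors satisfy $\eta\norm{Gv}\le\eta\norm v_1\le e^{-\lambda}\norm{Fv}$. The middle part then contributes at most $e^{-\lambda}\sqrt{2k_0}\le C\sqrt d$.

Finally, $d\le C\psi\log L\le C\Lambda\psi$, because $L\le\log p\le s$ and $\log L\le e^{\sqrt{\log L}}$. Thus $W$ is a $(16\kappa,C\Lambda\psi)$-dictionary. Let $X$ be the design that Lemma~\ref{lem:reduce} builds from $W$. It satisfies the conclusion of Theorem~\ref{thm:suff}.

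\paragraph{The complexity.}
Take a far pair of sets of spurious indices, with $v$ as in \eqref{far}. For every $v'$ supported on $\cK'$,
\[
\norm{W(v-v')}\ge3^{-1/2}\eta\norm{\Pi Gv}\ge\tfrac18\norm{Wv}.
\]
The vector $v-v'$ is $2s$-sparse, so \eqref{iso} gives $\norm{\Phi W(v-v')}\ge\frac1{32}\norm{\Phi Wv}$. Therefore $\norm{P_\cK-P_{\cK'}}_{\rm op}\ge1/32$.

Choose $\cI\subset\cS$ of size $s-k_0$, and put $p'=p-s\ge p/2$. By orthogonality, $\cG_\cI$ consists of the projections $P_\cK$ for the $k_0$-sets $\cK$ of spurious indices. A ball of radius $t<1/64$ contains no far pair, so it contains $P_\cK$ for at most $2^{k_0}(p')^{k_0/2}$ sets $\cK$. There are at least $(p'/k_0)^{k_0}$ sets in all. As $k_0\le C\log p$ and $p$ is large,
\[
\log\cN(\cG_\cI,\norm\cdot_{\rm op},t)\ge k_0\log\frac{\sqrt{p'}}{2k_0}\ge\frac{k_0}4\log p'\ge\frac14\log|\cG_\cI| .
\]
Integrating over $0<t<1/64$ gives $\sE_{\cG_\cI}\ge1/128$. \qed

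\subsection{Proof of Proposition \ref{prop:two}}

We start with the usual doubling argument for metric spaces. Let $N$ be the largest number of points $z_j$ that lie within distance $t$ of some $z_{j_0}$ and have pairwise distances greater than $t/2$, where we maximize over $t>0$ and $j_0\notin\cS$. A maximal separated set is a cover. So the points in any ball of radius $t$ centered at one of them are covered by $N$ such balls of radius $t/2$.

Start with $t$ equal to the diameter. After $\lfloor\log_2\Delta\rfloor+1\le2\log(e\Delta)$ halvings, each ball contains a single point. Hence
\[
\log N\ge\frac{\log(p-s)}{2\log(e\Delta)} .
\]
For a configuration attaining $N$, put $u_j=(z_j-z_{j_0})/t$. These $N$ vectors lie in the unit ball and are $1/2$-separated. By (F2), for a suitable universal $c_1$,
\[
\E\max_j|\ip{u_j,\varepsilon}|\ge a:=c_1\sqrt{\log(p-s)/\log(e\Delta)} .
\]
By (F3) and (F1),
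\[
\pr\big(\max_j|\ip{u_j,y}|\le a-3\big)\le\pr\big(\max_j|\ip{u_j,\varepsilon}|\le a-3\big)\le e^{-9/2}.
\]
The projection $P_\cS-P_\cI$ has rank at most two, so $\pr(\norm{(P_\cS-P_\cI)\varepsilon}>3)\le e^{-9/2}$. Outside these two events, \eqref{two} yields an index $j\ne j_0$ with
\[
|\ip{u_j,y}|>a-3\ge\norm{(P_\cS-P_\cI)y}.
\]
For $\cD=\cI\cup\{j,j_0\}$, the vector $u_j$ lies in the range of $P_\cD-P_\cI$. Thus $R_\cI-R_\cD\ge\ip{u_j,y}^2>R_\cI-R_\cS$, and BSS fails. Finally, $2e^{-9/2}<1/20$. \qed

\subsection{Proof of Theorem \ref{thm:nec}}

Let $C_1\ge1$ be a large constant, and choose $c$ small in terms of $C_1$.

\paragraph{Case 1: $(\log p)/L\ge C_1\log s$.}
Take $\cI=\cS\setminus\{1,2\}$. The difference $z_j-z_{j'}$ is a combination of at most $s$ columns, two of whose coefficients are $\pm1$. So $\sqrt{2\kappa n}\le\norm{z_j-z_{j'}}\le2\sqrt n$, and $\log(e\Delta)\le2L$. Also $\log(p-s)\ge\frac12\log p$. The right side of \eqref{two} is therefore at least $\frac{c_1}2\sqrt{(\log p)/L}-6$. The left side is at most $2\sqrt{c\psi}\le2\sqrt{2c(\log p)/L}$. Since $(\log p)/L\ge C_1\log2$, condition \eqref{two} holds and Proposition~\ref{prop:two} applies.

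\paragraph{Case 2: $(\log p)/L<C_1\log s$.}
Now $n\beta_j^2\le\frac12\log s$ for all $j$. Define the Gram--Schmidt vectors $f_j=\beta_j(\Id_n-P_{[j-1]})X_j$ for $j\le s$. They are orthogonal, $\norm{f_j}^2\le\frac12\log s$, and $X\beta-f_j$ lies in the span of the columns in $\cS\setminus\{j\}$.

Let $\mathbb Q_j=\mathsf N(X\beta-f_j,\Id_n)$. Let $u,u'$ be the normalized residuals of $X_j$ and $X_p$ on the columns in $\cS\setminus\{j\}$. Recovery of $\cS$ implies $|\ip{u,y}|>|\ip{u',y}|$. Under $\mathbb Q_j$, these two inner products are jointly Gaussian with mean zero and variance one, hence exchangeable. So recovery has probability at most $1/2$ under each $\mathbb Q_j$, and thus under $\mathbb Q=s^{-1}\sum_j\mathbb Q_j$.

With $\pr=\mathsf N(X\beta,\Id_n)$, the chi-squared divergence is
\[
\chi^2(\mathbb Q\,\|\,\pr)=\frac1{s^2}\sum_{j,j'}e^{\ip{f_j,f_{j'}}}-1\le\frac{\sqrt s-1}s\le\frac14 .
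\]
The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/4$. Hence recovery has probability at most $3/4$ under $\pr$. \qed

\subsection{Proof of Corollary \ref{cor:block}}

Let the two weak coefficients be $\beta_1,\beta_2$, and put $\cI=\cS\setminus\{1,2\}$. Given the active columns, $\norm{z_j-z_{j'}}^2/\{2(1-r)\}$ is chi-squared with $n-\operatorname{rank}(P_\cI)\ge C\log p$ degrees of freedom. By (F5) and a union bound, with probability at least $19/20$ we have $\Delta\le2$ and $\norm{X_1}^2,\norm{X_2}^2\le2n$. On that event \eqref{two} holds, provided $c$ is small and $p$ is large. Proposition~\ref{prop:two} completes the proof. \qed

\section{Technical lemmas}\label{sec:tech}

We use the following standard facts. Except for (F3), they can be found in \citet{blm} or \citet{vershynin}.

\begin{itemize}
\item[(F1)] If $f$ is $1$-Lipschitz, then $f(g)$ deviates from its mean by $u$ or more in a given direction with probability at most $e^{-u^2/2}$. For standard Gaussian $g_1,\dots,g_M\in\R^d$, $\E\max_a\norm{g_a}\le\sqrt d+\sqrt{2\log M}$. For $g\in\R^p$, $\E\norm g_\infty\le\sqrt{2\log(2p)}$.
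\item[(F2)] (Sudakov) If $u_1,\dots,u_N$ are $1/2$-separated, then $\E\max_j\ip{u_j,g}\ge c\sqrt{\log N}$. (Sudakov--Fernique) If $\Phi$ is $a$-Lipschitz on a bounded set $E$, then $\E\sup_{x\in E}\ip{\Phi x,g}\le a\,\E\sup_{x\in E}\ip{x,g}$.
\item[(F3)] \citep{anderson} If $E$ is convex and symmetric, then $\pr(\mu+g\in E)\le\pr(g\in E)$ for all $\mu$.
\item[(F4)] \citep[Theorem 9.1.1]{vershynin} If $Z$ is a standard Gaussian matrix with $N$ rows and $E$ is a set of unit vectors, then $\E\sup_{x\in E}|\norm{Zx}-\sqrt N|\le C\,\E\sup_{x\in E}|\ip{x,g}|$.
\item[(F5)] $\pr(\chi^2_N\le N/2)\le e^{-N/16}$ and $\pr(\chi^2_N\ge2N)\le e^{-0.15N}$.
\item[(F6)] Every subset of the unit ball of a $d$-dimensional normed space contains a $\delta$-net of itself with at most $(1+2/\delta)^d$ points.
\end{itemize}

\begin{lemma}\label{lem:ball}
If $\zeta$ is uniform on the unit sphere of $\R^d$, $d\ge2$, then $\pr(\norm{\zeta-a}\le t)\le(2t)^{d-1}$ for all $a\in\R^d$ and $t>0$.
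\end{lemma}

\begin{proof}
We may assume $2t<1$. The event is contained in a spherical cap of chordal radius $2t$, whose angular radius $\phi$ satisfies $\phi<\pi/2$ and $\sin\phi\le2t$. The measure of this cap is
\[
\frac{\int_0^{\sin\phi}x^{d-2}(1-x^2)^{-1/2}\,dx}{2\int_0^1x^{d-2}(1-x^2)^{-1/2}\,dx}.
\]
Substituting $x=x'\sin\phi$ in the numerator shows that this is at most $\frac12\sin^{d-1}\phi$.
\end{proof}

\end{document}
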